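\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On nonlinear detectability and its equivalence to linearizability by time-varying coordinates for Lipschitz systems on compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a Lipschitz control system with compact state and input sets is detectable, in the sense of incremental input/output-to-state stability or of its time-discounted integral variant, if and only if it can be transformed into the linear system $\dot z=-\kappa z+B(t)y$ with a bounded gain $B$. The transformation is a time-varying embedding. Like the gain, it depends on the known input, and it is injective uniformly in time and over all measurable inputs. For $n$ states, $5n+5$ coordinates suffice if the input is known an arbitrarily short time ahead. No preview is needed if the output map is separable, e.g., polynomial in the inputs; for $p$ outputs without feedthrough, we then use $3n+p+4$ coordinates. In the separable case, detectability is therefore necessary and sufficient for the existence of a causal, robustly stable Luenberger observer. We also show that, in general, neither the gain nor the coordinates can be chosen independent of time.
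\end{abstract}

\begin{IEEEkeywords}
Detectability, incremental system properties, Luenberger observers, nonlinear systems, state estimation.
\end{IEEEkeywords}

\section{Introduction}

Incremental input/output-to-state stability (i-IOSS) was introduced in \cite{SW} as a necessary condition for the existence of a robust observer. It is now the usual detectability assumption in optimization-based state estimation, cf.~\cite{ART,KM}. Schiller and M\"uller \cite{SM} proposed a time-discounted integral variant for continuous-time systems (i-iIOSS), characterized it by a Lyapunov function, and proved that it is necessary for an observer that is robust in an ``$L^2$-to-$L^\infty$'' sense. They left open whether it follows from i-IOSS \cite[Rem.~2]{SM}.

These results say little about the structure of a detectable system. A linear system is detectable exactly if it can be written as a stable linear filter driven by its input and output, and a copy of this filter is an observer. For an i-iIOSS system, the available general observer is full information estimation, which stores all past measurements \cite[Rem.~6]{SM2}. The finite-horizon scheme in \cite{SM2} requires exponential detectability with quadratic gains. For non-incremental stability properties, the gap between asymptotic and exponential estimates largely disappears after a change of coordinates \cite{GSW}. It is natural to ask whether suitable coordinates likewise turn nonlinear detectability into linear detectability.

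Linearization up to output injection by a diffeomorphism is rarely possible \cite{KI}. The Kazantzis--Kravaris/Luenberger (KKL) approach \cite{L,KK} therefore uses embeddings into a larger space. For autonomous systems on compact sets, these exist under backward distinguishability \cite{AP,BABS}, and related constructions apply without observability \cite{MPI}. With inputs, the embedding becomes time-varying, and one needs its injectivity to be \emph{uniform in time} to conclude that the estimate converges. The work closest to ours is \cite{BA}. There, backward distinguishability yields injectivity, but no uniformity, for eigenvalues outside an exceptional set that depends on the whole input signal. Uniformity has been obtained under strong differential observability \cite{BA} and, in discrete time, under uniform Lipschitz backward distinguishability \cite{TB}. Both conditions are much stronger than detectability.

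Our main result is that, for Lipschitz systems on compact sets, detectability alone is necessary and sufficient for a uniformly injective linearization, provided that the filter gain may vary with time (Section~\ref{sec:lin}). The construction is causal for separable output maps and otherwise uses an arbitrarily short preview of the input. It also shows that i-IOSS and i-iIOSS coincide in this setting (without outputs, a related fading memory estimate is given in \cite{BCSF}). The main step is a rule that selects the gain online by minimizing a singular energy over all pairs of states. It combines the energy method for random projections \cite{K}, compare also \cite{HK}, with the method of conditional expectations \cite{ES}. The integral formula for the transformation is the one from \cite{AP,BA}.

In the separable case, we obtain a converse of \cite[Prop.~2]{SM} in which the measurements enter only through a finite-dimensional linear filter (Section~\ref{sec:obs}). Finally, we show that both kinds of time variation are needed (Section~\ref{sec:need}). For one planar system, a single input signal rules out all time-invariant linear filters. For smooth accessible systems, a time-invariant change of coordinates can produce an exponential estimate only if indistinguishable states already converge exponentially.

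\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|z\|_{a:b}$ for the essential supremum of $|z|$ on $[a,b]$. The set of measurable functions $\R_{\ge0}\to\mathcal{Z}$ is $\mathcal{M}_{\mathcal{Z}}$. The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ have their usual meaning. A subscript $\Delta$ denotes the difference of a quantity between two states or two solutions. The letters $c,C$ denote positive constants that may change from line to line. They never depend on input signals, initial states, or time.

\section{Setup and Preliminaries}\label{sec:setup}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d),\qquad y=h(x,u,d)
\end{equation}
with state $x\in\X\subset\R^n$, output $y\in\R^p$, and inputs $u\in\mathcal{M}_{\mathcal{U}}$, $d\in\mathcal{M}_{\mathcal{D}}$, where $\mathcal{U}\subset\R^m$ and $\mathcal{D}\subset\R^q$. In state estimation, $d$ is known, whereas only a nominal value $\bar u$ of $u$ is available. Let $\mathcal{W}:=\mathcal{U}\times\mathcal{D}$.

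\begin{assumption}\label{ass:1}
The sets $\X,\mathcal{U},\mathcal{D}$ are non-empty and compact. The maps $f$ and $h$ are continuous on $\R^n\times\mathcal{W}$ and locally Lipschitz in $(x,u)$, uniformly in $d$. The set $\X$ is forward invariant for all inputs.
\end{assumption}

This is more restrictive than the setting of \cite{SM}, which allows unbounded sets and an Osgood modulus of continuity; cf.~Remark~\ref{rem:compact}. The next assumption is only used to avoid a preview of the input.

\begin{assumption}[Separable output]\label{ass:2}
We have $h(x,u,d)=H(u,d)g(x)+h_0(u,d)$, where $H$ and $h_0$ are continuous and $g:\R^n\to\R^r$ is locally Lipschitz.
\end{assumption}

Assumption~\ref{ass:2} covers output maps that are polynomial in the inputs. For $y=g(x)$, with or without additive noise, it holds with $r=p$.

\begin{definition}[i-IOSS \cite{SW} and i-iIOSS \cite{SM}]\label{def:det}
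The system \eqref{eq:sys} is i-IOSS if there exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$ such that
\begin{equation}\label{eq:ioss}
|x_\Delta(t)|\le\beta(|\chi_\Delta|,t)+\gamma(\|u_\Delta\|_{0:t})+\gamma(\|y_\Delta\|_{0:t}).
\end{equation}
It is i-iIOSS if there exist $\alpha,\alpha_x,\alpha_u,\alpha_y\in\mathcal{K}_\infty$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:iioss}
\alpha(|x_\Delta(t)|)\le\lambda^t\alpha_x(|\chi_\Delta|)+\int_0^t\lambda^{t-s}\big(\alpha_u(|u_\Delta(s)|)+\alpha_y(|y_\Delta(s)|)\big)ds.
\end{equation}
Both estimates are required for all $t\ge0$ and all solutions $x_1,x_2$ with initial states $\chi_1,\chi_2\in\X$ and inputs $(u_1,d),(u_2,d)\in\mathcal{M}_{\mathcal{W}}$.
\end{definition}

We compare these notions with the following structural property.

\begin{definition}[Linearizability]\label{def:lin}
Let $N\in\mathbb{N}$, $\kappa>0$, and $\tau_0\ge0$. The system \eqref{eq:sys} is $(N,\kappa,\tau_0)$-linearizable if there exist $\ell>0$, $\underline\alpha\in\mathcal{K}_\infty$ and, for each $w\in\mathcal{M}_{\mathcal{W}}$, a map $T_w:\R_{\ge0}\times\X\to\R^N$ and a measurable gain $B_w:\R_{\ge0}\to\R^{N\times p}$ with $|B_w|\le\ell$ such that the following holds.
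\begin{enumerate}
\item[(i)] For all $t\ge0$ and $\chi_1,\chi_2\in\X$,
\begin{equation}\label{eq:bounds}
\underline\alpha(|\chi_\Delta|)\le|T_w(t,\chi_1)-T_w(t,\chi_2)|\le\ell|\chi_\Delta|.
\end{equation}
\item[(ii)] Along every solution with input $w$ that starts in $\X$ at some time $t_0\ge0$, the function $z(t)=T_w(t,x(t))$ is locally absolutely continuous and solves
\begin{equation}\label{eq:lin}
\dot z=-\kappa z+B_w(t)y.
\end{equation}
\item[(iii)] If $w=w'$ a.e.\ on $[0,t+\tau_0)$, then $T_w=T_{w'}$ on $[0,t]\times\X$ and $B_w=B_{w'}$ a.e.\ on $[0,t]$.
\end{enumerate}
\end{definition}

Note that $\ell$ and $\underline\alpha$ are the same for all inputs and all times. The number $\tau_0$ is the preview, and $\tau_0=0$ means causality. Unknown disturbances act on the new coordinates with quadratic gains.

\begin{lemma}\label{lem:pert}
Let Assumption~\ref{ass:1} hold and let \eqref{eq:sys} be $(N,\kappa,\tau_0)$-linearizable. Let $w=(\bar u,d)$, let $x$ be a solution in $\X$ with input $(u,d)$ and output $y$, and let $\dot{\hat z}=-\kappa\hat z+B_w\bar y$, where $\bar y$ is measurable and locally essentially bounded. Then $\tilde z(t):=T_w(t,x(t))-\hat z(t)$ satisfies
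\begin{equation}\label{eq:pert}
|\tilde z(t)|^2\le2e^{-\kappa t}|\tilde z(0)|^2+C\int_0^te^{-\kappa(t-s)}\big(|u-\bar u|^2+|y-\bar y|^2\big)ds.
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le t_0\le t\le t_0+1$, and let $\bar x$ be the solution with input $w$ and $\bar x(t_0)=x(t_0)$. By Gronwall's inequality, $|x-\bar x|\le C\int_{t_0}^t|u-\bar u|\,ds$ on $[t_0,t]$. Moreover, $|h(\bar x,w)-y|\le C(|x-\bar x|+|u-\bar u|)$. Applying \eqref{eq:lin} to $\bar x$ and using the upper bound in \eqref{eq:bounds}, we get
\[
|\tilde z(t)|\le e^{-\kappa(t-t_0)}|\tilde z(t_0)|+C\int_{t_0}^t\big(|u-\bar u|+|y-\bar y|\big)ds.
\]
Iteration gives $|\tilde z(t)|\le e^{-\kappa t}|\tilde z(0)|+C\int_0^te^{-\kappa(t-s)}(|u-\bar u|+|y-\bar y|)\,ds$ for all $t\ge0$. The Cauchy--Schwarz inequality now yields \eqref{eq:pert}.
\end{proof}

\section{Linearization theorem for i-iIOSS}\label{sec:lin}

\begin{theorem}\label{thm:main}
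Let Assumption~\ref{ass:1} hold. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The system \eqref{eq:sys} is i-IOSS.
\item[(b)] It is i-iIOSS.
\item[(c)] It is $(N,\kappa,\tau_0)$-linearizable for some $N,\kappa,\tau_0$.
\end{enumerate}
If they hold and $\kappa$ is sufficiently large, then the system is $(5n+5,\kappa,\tau_0)$-linearizable for every $\tau_0>0$, and under Assumption~\ref{ass:2} it is $(3n+r+4,\kappa,0)$-linearizable. In both cases, one can take $\underline\alpha(s)=cs^C$ if \eqref{eq:ioss} holds with
\begin{equation}\label{eq:power}
\beta(s,t)=c_1s^{c_2}e^{-c_3t},\qquad\gamma(s)=c_1s^{c_2},\qquad c_1,c_2,c_3>0.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Part I (Linearizability implies detectability):}
Assume (c) and consider two solutions as in Definition~\ref{def:det}. Apply Lemma~\ref{lem:pert} with $w=(u_2,d)$, $x=x_1$, $\bar y=y_2$, and $\hat z(t)=T_w(t,x_2(t))$. Together with \eqref{eq:bounds}, this gives \eqref{eq:iioss} with $\alpha=\underline\alpha^2$, $\lambda=e^{-\kappa}$, and quadratic $\alpha_x,\alpha_u,\alpha_y$. Thus (b) holds. Since $\int_0^t\lambda^{t-s}ds\le1/|\ln\lambda|$, (b) implies (a).

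\textit{Part II (An extended system):}
Assume (a). We multiply $f$ by a smooth cutoff function of $x$ that equals one near $\X$ and is supported in the interior of a closed ball $\mathcal{B}$. Let $L>0$ be a Lipschitz constant in $x$ of the resulting vector field $\tilde f$. Extend every $w\in\mathcal{M}_{\mathcal{W}}$ to negative times by one fixed value in $\mathcal{W}$. Let $\phi_{s,t}(x)$ be the value at time $s$ of the solution of
\begin{equation}\label{eq:ext}
\dot x=\tilde f(x,w),\qquad y=h(x,w)
\end{equation}
that passes through $x$ at time $t$. Each $\phi_{s,t}$ is a bijection of $\mathcal{B}$ with Lipschitz constant $e^{L|t-s|}$. It acts componentwise on pairs $\theta\in\Theta:=\mathcal{B}\times\mathcal{B}$.

We add the fictitious output
\[
v(x):=\dist(x,\X)\,(1,x)\in\R^{n+1}.
\]
It vanishes on $\X$ and thus requires no sensor. Its purpose is to turn detectability into a uniform form of backward distinguishability. The following three claims are proven in the appendix.

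\begin{claim}\label{cl:1}
For each $\delta\in(0,1/2]$, there exist $\tau\in\mathbb{N}$ and $\eta\in(0,1]$ such that any two solutions of \eqref{eq:ext} in $\mathcal{B}$ with a common input and $|x_\Delta(t)|\ge\delta$ satisfy
\[
\int_{t-\tau}^t\big(|y_\Delta|^2+|v_\Delta|^2\big)ds\ge\eta.
\]
Under \eqref{eq:power}, one can take $\tau\le C\ln(1/\delta)$ and $\eta\ge\delta^C$, with $C$ independent of $\delta$.
\end{claim}

A rapidly oscillating input can hide $y_\Delta$ from a linear filter. We prevent this by a preliminary gain $R$. If $\tau_0=0$, let Assumption~\ref{ass:2} hold. If $\tau_0>0$, put $r:=2n+1$.

\begin{claim}\label{cl:2}
For each $w$, there exists a measurable $R:\R\to\R^{r\times p}$ with $|R|\le C$, determined a.e.\ on $(-\infty,t)$ by $w$ on $(-\infty,t+\tau_0)$, with the following property. Let $\omega(t,x):=\big(R(t)h(x,w(t)),v(x)\big)$. Along any two solutions of \eqref{eq:ext} in $\mathcal{B}$, and for every $k\in\mathbb{Z}$,
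\[
\max_I\Big|\int_I\omega_\Delta\,ds\Big|\ge c\Big(\int_k^{k+1}\big(|y_\Delta|^2+|v_\Delta|^2\big)ds\Big)^C,
\]
where $I$ ranges over the subintervals of $[k,k+1]$.
\end{claim}

\textit{Part III (The transformation):}
Fix $\kappa>L$. For a bounded measurable $K:\R\to\R^{(2n+3)\times(r+n+1)}$, define
\begin{equation}\label{eq:PQ}
P(t,x):=\int_{-\infty}^te^{-\kappa(t-s)}\omega(s,\phi_{s,t}(x))\,ds,\qquad
Q(t,x):=\int_{-\infty}^te^{-\kappa(t-s)}K(s)\omega(s,\phi_{s,t}(x))\,ds.
\end{equation}
Since $\kappa>L$, the map $P(t,\cdot)$ is bounded and Lipschitz on $\mathcal{B}$, uniformly in $t$ and $w$. The same holds for $Q(t,\cdot)$, with constants proportional to the bound on $K$. Along solutions of \eqref{eq:ext},
\begin{equation}\label{eq:PQdyn}
\dot P=-\kappa P+\omega,\qquad\dot Q=-\kappa Q+K\omega.
\end{equation}
For $\nu>0$ and $\theta\in\Theta$, let
\[
S(t,\theta):=\int_{-\infty}^te^{-\nu(t-s)}|P_\Delta(s,\phi_{s,t}(\theta))|^2ds.
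\]
The central step is to choose $K$ so that every pair separated by $P$ in the past is separated by $(P,Q)$ now.

\begin{claim}\label{cl:3}
There exist $\nu>0$ and, for each $w$, a measurable gain $K$ with $|K|\le C$, determined a.e.\ on $(-\infty,t)$ by $w$ and $R$ on $(-\infty,t)$, such that
\begin{equation}\label{eq:key}
|(P_\Delta,Q_\Delta)(t,\theta)|\ge c\,S(t,\theta)^{(4n+5)/2}\qquad\text{for all }t\ge0,\ \theta\in\Theta.
\end{equation}
\end{claim}

With this gain, set
\[
T_w:=\begin{pmatrix}P\\Q\end{pmatrix},\qquad
B_w:=\begin{pmatrix}I_{r+n+1}\\K\end{pmatrix}\begin{pmatrix}R\\0\end{pmatrix}.
\]
The dimension is $N=3n+r+4$, which equals $5n+5$ for $r=2n+1$. On $\X$ we have $\tilde f=f$ and $v=0$, so \eqref{eq:PQdyn} reduces to \eqref{eq:lin}. Property (iii), the bound on $B_w$, and the upper bound in \eqref{eq:bounds} hold by construction.

For the lower bound, let $t\ge0$, $\delta\in(0,1/2]$, and $\theta=(\chi_1,\chi_2)$ with $|\chi_\Delta|\ge\delta$. The two components of $\phi_{\lfloor t\rfloor,t}(\theta)$ are at least $e^{-L}\delta$ apart. Take $\tau,\eta$ from Claim~\ref{cl:1} for this distance. Then some interval $[k,k+1]\subset[t-\tau-1,t]$ with $k\in\mathbb{Z}$ contributes at least $\eta/\tau$ to the integral in that claim.

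Put $\pi(s):=P_\Delta(s,\phi_{s,t}(\theta))$. By \eqref{eq:PQdyn}, $\omega_\Delta=\dot\pi+\kappa\pi$, so Claim~\ref{cl:2} gives
\[
(2+\kappa)\max_{[k,k+1]}|\pi|\ge c(\eta/\tau)^C.
\]
As $\pi$ and $\dot\pi$ are uniformly bounded, $\int_k^{k+1}|\pi|^2ds\ge c\max_{[k,k+1]}|\pi|^3$. Hence
\begin{equation}\label{eq:Slow}
S(t,\theta)\ge c\,e^{-\nu(\tau+1)}(\eta/\tau)^C.
\end{equation}
By \eqref{eq:key}, the infimum of $|T_w(t,\chi_1)-T_w(t,\chi_2)|$ over all $w$, $t$, and $|\chi_\Delta|\ge\delta$ is positive. It is non-decreasing in $\delta$ and $\X$ is bounded, so a suitable $\underline\alpha\in\mathcal{K}_\infty$ exists. Under \eqref{eq:power}, the right-hand side of \eqref{eq:Slow} is at least $c\delta^C$, which proves the last assertion.
\end{proof}

\begin{remark}\label{rem:compact}
Compactness cannot be dropped. The system $\dot x=-(1+d)x$, $y=0$, with $\X=\R$ and $\mathcal{D}=[0,1]$ is i-iIOSS. Suppose it were linearizable. Take two inputs that vanish on $[0,\tau_0]$ and equal $0$ and $1$ afterwards. They share the map $T_w(0,\cdot)$. By \eqref{eq:bounds} and \eqref{eq:lin}, $|T_w(0,s)-T_w(0,0)|$ would be comparable to both $s^\kappa$ and $s^{\kappa/2}$ as $s\to\infty$, which is impossible.

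Invariance is less important. Suppose that \eqref{eq:sys} is i-IOSS on $\R^n$ and that Assumption~\ref{ass:1} holds except for the invariance of $\X$. Then Parts II and III still apply (see the end of Appendix~A), and \eqref{eq:lin} holds as long as the solution stays in $\X$.
\end{remark}

\section{Nonlinear detectability and Luenberger observers}\label{sec:obs}

We recall the observer notion of \cite[Def.~3]{SM}.

\begin{definition}[RGAS observer]
An observer assigns an estimate $\hat x(t)\in\X$ to each $t\ge0$, initial guess $\bar\chi\in\X$, and signals $\bar u,d,\bar y$ restricted to $[0,t)$, with $\hat x(0)=\bar\chi$. It is robustly globally asymptotically stable (RGAS) if an estimate of the form \eqref{eq:iioss} holds for all such data and all solutions $x$ with initial state $\chi\in\X$ and input $(u,d)$, where $x_\Delta,\chi_\Delta,u_\Delta,y_\Delta$ are replaced by $x-\hat x$, $\chi-\bar\chi$, $u-\bar u$, $y-\bar y$.
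\end{definition}

Given a causal linearization and $w=(\bar u,d)$, consider
\begin{equation}\label{eq:obs}
\dot{\hat z}=-\kappa\hat z+B_w(t)\bar y,\qquad\hat z(0)=T_w(0,\bar\chi),\qquad
\hat x(t)\in\operatorname*{argmin}_{\xi\in\X}|T_w(t,\xi)-\hat z(t)|,
\end{equation}
with ties broken lexicographically.

\begin{theorem}\label{thm:obs}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. The system \eqref{eq:sys} admits an RGAS observer if and only if it is i-iIOSS. In this case, for every sufficiently large $\kappa$, there is an observer \eqref{eq:obs} with $\hat z\in\R^{3n+r+4}$ and
\begin{equation}\label{eq:rgas}
\underline\alpha(|x(t)-\hat x(t)|)^2\le Ce^{-\kappa t}|\chi-\bar\chi|^2+C\int_0^te^{-\kappa(t-s)}\big(|u-\bar u|^2+|y-\bar y|^2\big)ds.
\end{equation}
\end{theorem}

\begin{proof}
A system with an RGAS observer is i-iIOSS by \cite[Prop.~2]{SM}. Conversely, take the linearization with $\tau_0=0$ from Theorem~\ref{thm:main}. By Definition~\ref{def:lin}(iii), $\hat x(t)$ depends on the signals only through their restrictions to $[0,t)$. Injectivity gives $\hat x(0)=\bar\chi$. Since $x(t)$ is feasible in \eqref{eq:obs},
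\[
\underline\alpha(|x(t)-\hat x(t)|)\le|T_w(t,x(t))-T_w(t,\hat x(t))|\le2|T_w(t,x(t))-\hat z(t)|.
\]
Now \eqref{eq:rgas} follows from Lemma~\ref{lem:pert} and \eqref{eq:bounds}.
\end{proof}

\begin{remark}
As in the Kalman filter, the gain is computed from the model and the known inputs, and the measurements enter linearly. However, $B_w$ and $T_w$ depend on the whole past of $w$. We do not claim a finite-dimensional realization of this dependence, and the proof of Claim~\ref{cl:3} ends with a non-constructive limit. Like the results in \cite{AP,BA}, Theorem~\ref{thm:obs} is an existence theorem.
\end{remark}

\section{Necessity of time variation}\label{sec:need}

We first show that a time-invariant linear filter is not enough, even if it is designed with knowledge of the entire input. Consider
\begin{equation}\label{eq:ex}
\dot y=-y+d_1\xi,\qquad\dot\xi=-\xi^3+d_2y,\qquad x=(y,\xi),\qquad\X=\mathcal{D}=[-1,1]^2,
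\end{equation}
with output $y$. Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Since $\frac{d}{dt}|\xi_\Delta|\le-|\xi_\Delta|^3/4+|y_\Delta|$, the system is i-IOSS.

\begin{proposition}\label{prop:gain}
There exists an input $d$ for \eqref{eq:ex} with the following property. For every $N$, every Hurwitz $A\in\R^{N\times N}$, and every $B\in\R^N$, no map $T(t,x)$ that transforms the solutions with input $d$ into solutions of $\dot z=Az+By$ satisfies a lower bound as in \eqref{eq:bounds}.
\end{proposition}

\begin{proof}
All pairs $(A,B)$ below have $A$ Hurwitz. For such a pair, let $\dot\zeta=A\zeta+By$, $\zeta(0)=0$. Given a controllable pair and $\tau\in\mathbb{N}$, we define a cycle of three phases that starts at a state $(0,\xi)$ with $0<\xi\le1/2$.
\begin{enumerate}
\item Apply $d=(1,1)$ until $\xi=1/2$. During this phase, $y,\xi\ge0$ and $\frac{d}{dt}(y+\xi)\ge3\xi/4$. If it never ended, $\xi$ and hence $y$ would be integrable, although $y+\xi$ is positive and non-decreasing.
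\item Apply $d=0$ for $\tau$ time units.
\item Apply $d=(a/\xi,0)$ for one time unit. Here $a$ is the minimum-energy control that steers the controllable system $\dot y=-y+a$, $\dot\zeta=A\zeta+By$ to zero.
\end{enumerate}
In the last two phases, $\xi$ decreases to $\xi_\tau:=(6+2\tau)^{-1/2}$. Call $(A,B,\tau)$ admissible if $|a|\le\xi_\tau$ for every history preceding the second phase. The cycle then respects $d\in\mathcal{D}$ and ends with $x=(0,\xi_\tau)$ and $\zeta=0$. Since $|y|\le1$, we have $|a|\le Ce^{-c\tau}$, with constants that are locally uniform in $(A,B)$. Thus, for every controllable pair, one value of $\tau$ is admissible for all nearby pairs.

Start at $(0,1/2)$ and concatenate cycles so that each admissible triple with rational entries, of any dimension, occurs infinitely often. This defines $d$ and a solution $x$.

Now let $(A,B)$ be arbitrary. We claim that there are $\tau$ and $t_k\to\infty$ with $x(t_k)=(0,\xi_\tau)$ and $\zeta(t_k)\to0$. This is clear if $B=0$. Otherwise, restrict the pair to its controllable subspace and approximate it by rational pairs with a common admissible $\tau$. Their signals converge to $\zeta$ uniformly on $\R_{\ge0}$, and the claim follows. Since the origin is a solution with zero output,
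\[
T(t_k,x(t_k))-T(t_k,0)=e^{At_k}\big(T(0,x(0))-T(0,0)\big)+\zeta(t_k)\to0,
\]
whereas $|x(t_k)|=\xi_\tau>0$.
\end{proof}

Next, we consider coordinates that do not depend on time. To cover all of them at once, we replace the Euclidean distance by a metric $\varrho$ that induces the topology of $\X$. This includes every continuous injection into a normed space of any dimension. We also allow arbitrary gains, which accounts for continuous changes of the input and output coordinates. Two states are called \emph{indistinguishable} if they produce the same output for every input.

\begin{theorem}\label{thm:static}
Let Assumption~\ref{ass:1} hold. Suppose that the vector fields $f(\cdot,w)$, $w\in\mathcal{W}$, are smooth and generate a Lie algebra of rank $n$ at each point of $\X$. Suppose further that, for a metric $\varrho$ as above and some $a,c_0>0$, $\lambda\in(0,1)$, $\alpha_u,\alpha_y\in\mathcal{K}_\infty$, all pairs of solutions in Definition~\ref{def:det} satisfy
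\begin{equation}\label{eq:metric}
\varrho(x_1(t),x_2(t))^a\le c_0\lambda^t\varrho(\chi_1,\chi_2)^a+\int_0^t\lambda^{t-s}\big(\alpha_u(|u_\Delta|)+\alpha_y(|y_\Delta|)\big)ds.
\end{equation}
Then $|x_\Delta(t)|\le C\lambda^{t/a}$ for all indistinguishable $\chi_1,\chi_2\in\X$ and every common input.
\end{theorem}

\begin{proof}
Indistinguishability is preserved along solutions with a common input, and $\varrho$ is bounded. It therefore suffices to show that $|x-x'|\le C\varrho(x,x')$ for all indistinguishable $x,x'$. Suppose not. Then there are indistinguishable $x_k,x_k'$ such that $\epsilon_k:=|x_k-x_k'|>0$ and $\varrho_k:=\varrho(x_k,x_k')$ satisfy $\varrho_k/\epsilon_k\to0$. By compactness, $\epsilon_k\to0$, and we may assume that $x_k\to x^*$ and $(x_k'-x_k)/\epsilon_k\to e^*\ne0$.

Let $\Phi(s,x)$ be the state reached from $x$ by applying constant inputs $w_1,\dots,w_n$ for durations $s=(s_1,\dots,s_n)$. By the rank condition and Krener's construction \cite{Kr}, these inputs and some $s^*\in(0,\infty)^n$ can be chosen so that $\partial_s\Phi(s^*,x^*)$ is invertible. The implicit function theorem gives a closed ball $\mathcal{N}$ centered at $\xi^*:=\Phi(s^*,x^*)$ and a smooth map $s(\xi,x)$ with positive entries such that $\Phi(s(\xi,x),x)=\xi$ for $\xi\in\mathcal{N}$ and $x$ near $x^*$. For large $k$, define
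\[
G_k(\xi):=\Phi(s(\xi,x_k),x_k'),\qquad\xi\in\mathcal{N}.
\]
The points $\xi$ and $G_k(\xi)$ are reached from $x_k$ and $x_k'$ by the same input. Hence they lie in $\X$, and \eqref{eq:metric} gives $\varrho(\xi,G_k(\xi))\le C\varrho_k$.

On the other hand, $(G_k(\xi)-\xi)/\epsilon_k$ converges uniformly to $\partial_x\Phi(s(\xi,x^*),x^*)e^*$. The value $v^*$ of this limit at $\xi^*$ is non-zero, because flows have invertible derivatives. After shrinking $\mathcal{N}$, we have $|G_k(\xi)-\xi-\epsilon_kv^*|\le\epsilon_k|v^*|/2$ on $\mathcal{N}$ for all large $k$. The iterates of $\xi^*$ under $G_k$ thus leave $\mathcal{N}$ within $C/\epsilon_k$ steps. By the triangle inequality, the first iterate outside $\mathcal{N}$ has $\varrho$-distance at most $C\varrho_k/\epsilon_k\to0$ from $\xi^*$. This contradicts the fact that $\varrho$ induces the topology of $\X$.
\end{proof}

For example, $\dot x=-x^3+d$, $y=0$, with $\X=\mathcal{D}=[-1,1]$ is i-iIOSS and satisfies the rank condition. For $d=0$, its solutions approach the zero solution only like $t^{-1/2}$. Hence no metric satisfies \eqref{eq:metric}, and the incremental analogue of \cite{GSW} fails for time-invariant coordinates. Related obstructions are known for self-similar sets \cite{Ka} and for topological linearization of control systems \cite{BP}.

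\section*{Appendix}

\subsection*{A. Proof of Claim~\ref{cl:1}}

Choose an integer $\tau\ge2$ with $\beta(\operatorname{diam}\X,\tau-1)\le\delta/2$, and shift time so that the interval is $[0,\tau]$. We may take $w$ Borel measurable. Suppose that $|x_\Delta(\tau)|\ge\delta$ and that the integral is less than $\epsilon^3$, where $\epsilon\in(0,1]$. We derive a contradiction for small $\epsilon$. In this proof, $C$ does not depend on $\delta,\tau,\epsilon$.

First, both solutions are close to $\X$. Every subinterval of length $\epsilon$ contains a time at which $|v_\Delta|\le\epsilon$. As $v_\Delta$ is Lipschitz in time, $|v_\Delta|\le C\epsilon$ on $[0,\tau]$. Writing $a_i:=\dist(x_i,\X)$, we have
\[
a_1x_\Delta=(a_1x_1-a_2x_2)-(a_1-a_2)x_2.
\]
Thus $a_1|x_\Delta|\le C|v_\Delta|$, and likewise for $a_2$. Since $|x_\Delta|\ge e^{-L\tau}\delta$ on $[0,\tau]$, it follows that
\begin{equation}\label{eq:near}
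\dist(x_i(s),\X)\le C\epsilon e^{L\tau}/\delta,\qquad s\in[0,\tau],\ i=1,2.
\end{equation}

Next, we delete the times at which the outputs differ much. The set $\mathcal{G}:=\{s\in[0,\tau]:|y_\Delta(s)|\le\epsilon\}$ has measure $\tau'\ge\tau-\epsilon$. For $s\in[0,\tau']$, let $\iota(s)$ be the first time $t$ at which $\mathcal{G}\cap[0,t]$ has measure $s$. The map $\iota$ pushes Lebesgue measure on $[0,\tau']$ forward to Lebesgue measure on $\mathcal{G}$, and $\tau-\iota(\tau')\le\epsilon$. Since $\tilde f$ is bounded,
\[
\Big|x_i(\iota(s))-x_i(0)-\int_0^s\tilde f(x_i\circ\iota,w\circ\iota)\,ds'\Big|\le C\epsilon.
\]
Let $\tilde x_i$ solve \eqref{eq:ext} with input $w\circ\iota$, starting at a point of $\X$ closest to $x_i(0)$. By invariance, $\tilde x_i$ solves \eqref{eq:sys}. Gronwall's inequality and \eqref{eq:near} give $|\tilde x_i-x_i\circ\iota|\le\Lambda\epsilon$ on $[0,\tau']$, where $\Lambda:=Ce^{2L\tau}/\delta$.

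After enlarging $C$, we obtain $\|\tilde y_\Delta\|_{0:\tau'}\le\Lambda\epsilon$ and $|\tilde x_\Delta(\tau')|\ge\delta-\Lambda\epsilon$. Hence \eqref{eq:ioss} yields
\[
\delta/2\le\Lambda\epsilon+\gamma(\Lambda\epsilon).
\]
This is false for some $\epsilon=\epsilon(\delta)>0$, and we take $\eta=\epsilon^3$. Under \eqref{eq:power}, we can choose $\tau\le C\ln(1/\delta)$. Then $\Lambda\le\delta^{-C}$, and a fixed power of $\delta$ serves as $\epsilon$.

In the situation of Remark~\ref{rem:compact}, invariance is not available. However, $\tilde x_i$ stays within $2\Lambda\epsilon$ of $\X$, where $\tilde f=f$ for small $\epsilon$. Thus it again solves \eqref{eq:sys}. \qed

\subsection*{B. Proof of Claim~\ref{cl:2}}

We begin with a lemma that is also needed for Claim~\ref{cl:3}. Let $b:=n+1/4$ and
\[
F(s,s'):=s^{1+b}(s')^{-b},\qquad s,s'\ge0,
\]
with $F(0,s')=0$ for all $s'$ and $F(s,0)=\infty$ for $s>0$. This function is lower semicontinuous and non-increasing in $s'$.

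\begin{lemma}\label{lem:energy}
Let $\sigma:\Theta\to[0,\ell]$ and a vector-valued map $Z$ on $\Theta$ be $\ell$-Lipschitz. If $\int_\Theta F(\sigma^2,|Z|^2)\,d\theta\le M$, then $|Z|\ge c\,\sigma^{4n+5}$ on $\Theta$, where $c$ depends only on $\Theta,\ell,M$.
\end{lemma}

\begin{proof}
Fix $\theta_0$ with $\sigma_0:=\sigma(\theta_0)>0$. If $|Z(\theta_0)|\ge\sigma_0/2$, the assertion follows from $\sigma_0\le\ell$. Otherwise, let $|Z(\theta_0)|<\rho\le\sigma_0/2$. Within distance $\rho/\ell$ of $\theta_0$, we have $\sigma\ge\sigma_0/2$ and $|Z|\le2\rho$. This part of the convex body $\Theta\subset\R^{2n}$ has volume at least $c\rho^{2n}$. Therefore
\[
M\ge c\,\sigma_0^{2+2b}\rho^{2n-2b}=c\,\sigma_0^{2n+5/2}\rho^{-1/2}.
\]
Letting $\rho\downarrow|Z(\theta_0)|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:2}]
If $\varphi$ is Lipschitz with $|\varphi|,|\dot\varphi|\le C$ and $\psi$ is integrable, integration by parts gives
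\begin{equation}\label{eq:parts}
\int_k^{k+1}\varphi^\top\psi\,ds\le C\max_I\Big|\int_I\psi\,ds\Big|.
\end{equation}
With $\varphi=\psi=v_\Delta$, this bounds $\int|v_\Delta|^2$ as required. All integrals in the claim are uniformly bounded, so it remains to prove
\begin{equation}\label{eq:demod}
\max_I\Big|\int_IRy_\Delta\,ds\Big|\ge c\Big(\int_k^{k+1}|y_\Delta|^2ds\Big)^C.
\end{equation}

\textit{Case I ($\tau_0=0$):} Take $R:=H(w)^\top$. Since $g_\Delta^\top Ry_\Delta=|y_\Delta|^2$, inequality \eqref{eq:parts} with $\varphi=g_\Delta$ and $\psi=Ry_\Delta$ gives \eqref{eq:demod}.

\textit{Case II ($\tau_0>0$):} Divide each $[k,k+1]$ into $\lceil1/\tau_0\rceil$ equal intervals, and let $I$ be one of them. Let $Y(\theta)\in L^2(I;\R^p)$ be the output difference of the solutions that start from $\theta$ at the left end of $I$. The map $Y$ depends only on $w|_I$. It is uniformly bounded and Lipschitz, also as a map into $L^\infty$.

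Fix a sequence $(\theta_i)$ whose first $j$ points are $Cj^{-1/(2n)}$-dense in $\Theta$ for every $j$. For independent standard Gaussian vectors $\xi_i\in\R^{2n+1}$, put
\[
R(t):=\sum_{i\ge1}i^{-2}\xi_i\,Y(\theta_i)(t)^\top,\qquad
Z(\theta):=\int_IR\,Y(\theta)\,ds,\qquad
\sigma(\theta)^2:=\sum_{i\ge1}i^{-4}\langle Y(\theta_i),Y(\theta)\rangle_{L^2}^2.
\]
Then $Z(\theta)$ has the law of $\sigma(\theta)\xi_1$. Since $2b<2n+1$, we have $\mathbb{E}F(\sigma^2,|Z|^2)=\sigma^2\,\mathbb{E}|\xi_1|^{-2b}\le C$. Hence there is a realization with
\[
\sum_ii^{-2}|\xi_i|+\int_\Theta F(\sigma^2,|Z|^2)\,d\theta\le C.
\]
We fix one for each map $Y$. Then $|R|\le C$ on $I$, and Lemma~\ref{lem:energy} gives $|Z|\ge c\,\sigma^{4n+5}$.

Let $a:=\|Y(\theta)\|_{L^2}>0$. Some $i\le Ca^{-2n}$ satisfies $\|Y(\theta_i)-Y(\theta)\|_{L^2}\le a/2$. Thus $\sigma(\theta)\ge i^{-2}a^2/2\ge c\,a^{4n+2}$. Applying this to the subinterval on which $\int|y_\Delta|^2$ is largest proves \eqref{eq:demod}.
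\end{proof}

\subsection*{C. Proof of Claim~\ref{cl:3}}

While the gain $K$ is constant, \eqref{eq:PQdyn} shows that $Q-KP$ decays at the rate $\kappa$, whatever the input does. A change of $K$ alters $Q-KP$ by a multiple of $P$, which is already known at that time. We use such changes to keep $Q_\Delta-KP_\Delta$ away from zero for all relevant pairs at once.

Let $G$ be a random $(2n+3)\times(r+n+1)$ matrix with independent centered Gaussian entries of variance two.

\begin{lemma}\label{lem:gauss}
For all $s,s',\rho\ge0$, $z\in\R^{2n+3}$, and $\pi\in\R^{r+n+1}$,
\begin{align}
\mathbb{E}F(s,|z-G\pi|^2)&\le F(s,|z|^2+|\pi|^2),\label{eq:F1}\\
F(s+\rho,s'+\rho)&\le F(s,s')+\rho.\label{eq:F2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:F1}, we may assume $s>0$ and $\pi\ne0$. There is a constant $c_b$ such that $a^{-b}=c_b\int_0^\infty t^{b-1}e^{-ta}dt$ for all $a>0$. Moreover,
\[
\mathbb{E}e^{-t|z-G\pi|^2}=(1+4t|\pi|^2)^{-(2n+3)/2}\exp\Big(-\frac{t|z|^2}{1+4t|\pi|^2}\Big).
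\]
We substitute $\mu=t/(1+4t|\pi|^2)$ and note that $(2n+3)/2-b-1=1/4$. This gives
\[
\mathbb{E}|z-G\pi|^{-2b}=c_b\int_0^{1/(4|\pi|^2)}\mu^{b-1}(1-4\mu|\pi|^2)^{1/4}e^{-\mu|z|^2}d\mu\le(|z|^2+|\pi|^2)^{-b},
\]
because $(1-4\mu|\pi|^2)^{1/4}\le e^{-\mu|\pi|^2}$.

Inequality \eqref{eq:F2} is immediate if $s=0$ or $s'=0$. Otherwise, the derivative of its left-hand side with respect to $\rho$ is $(1+b)a^b-ba^{1+b}\le1$, where $a=(s+\rho)/(s'+\rho)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:3}]
Choose $C_0\ge\mathbb{E}|G|^2+\operatorname{vol}(\Theta)\sup|P_\Delta|^2$ independently of $w$, and let
\[
M:=C_0+2,\qquad\nu_0:=2C_0(1+M)^b.
\]
Fix $\nu>2L$ with $(1+b)\nu-2b\kappa-2nL\ge\nu_0$. Since $P$ does not involve $K$, none of these constants depends on the gain.

\textit{Part I (Piecewise constant gains):}
For an integer $j\ge\nu_0$, let $\varepsilon:=1/j$ and $t_i:=-j+i\varepsilon$, $i\ge0$. Define
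\begin{align*}
S_j(t,\theta)&:=\varepsilon\sum_{i\ge1,\ t_i\le t}e^{-\nu(t-t_i)}|P_\Delta(t_i,\phi_{t_i,t}(\theta))|^2,\\
E(t,\Gamma)&:=\int_\Theta F\big(S_j(t,\theta),|Q_\Delta(t,\theta)-\Gamma P_\Delta(t,\theta)|^2\big)d\theta.
\end{align*}
Set $K=0$ before $t_0$. Once $K$ is defined before $t_i$, so is $Q(t_i,\cdot)$, and we set $K=K_i$ on $[t_i,t_{i+1})$, where
\begin{equation}\label{eq:rule}
K_i\in\operatorname*{argmin}_\Gamma\big\{E(t_i,\Gamma)+|\Gamma|^2\big\}.
\end{equation}
The objective is coercive and, by Fatou's lemma, lower semicontinuous. Its infimum is finite by the induction below. The set of minimizers is therefore non-empty and compact, and we take its lexicographically smallest element. This choice uses $w$ and $R$ only before $t_i$.

Write $E_i:=E(t_i,K_i)$ and $V_i:=E_i+|K_i|^2$. We show by induction that
\begin{equation}\label{eq:V}
V_i\le M\qquad\text{for all }i\ge0.
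\end{equation}
Since $S_j(t_0,\cdot)=0$, we have $V_0=0$. Suppose that $V_i\le M$.

We first compare $K_i$ with the random candidate $\Gamma=G$ at time $t_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|Q_\Delta-K_iP_\Delta|^2\le(1+M)\big(|Q_\Delta|^2+|P_\Delta|^2\big).
\end{equation}
A minimum is at most an average, so \eqref{eq:F1} and \eqref{eq:CS} give
\begin{equation}\label{eq:reset}
V_i\le\int_\Theta F\big(S_j,|Q_\Delta|^2+|P_\Delta|^2\big)d\theta+C_0\le(1+M)^bE_i+C_0.
\end{equation}

Next, let $Z:=Q_\Delta-K_iP_\Delta$ and $S^-(t,\theta):=e^{-\nu(t-t_i)}S_j(t_i,\phi_{t_i,t}(\theta))$ for $t\in[t_i,t_{i+1}]$. By \eqref{eq:PQdyn},
\[
Z(t,\theta)=e^{-\kappa(t-t_i)}Z(t_i,\phi_{t_i,t}(\theta)).
\]
The map $\phi_{t,t_i}$ increases volumes in $\Theta$ by a factor of at most $e^{2nL(t-t_i)}$. The choice of $\nu$ thus implies
\begin{equation}\label{eq:flow}
\int_\Theta F\big(S^-(t,\theta),|Z(t,\theta)|^2\big)d\theta\le e^{-\nu_0(t-t_i)}E_i.
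\end{equation}
For $t<t_{i+1}$ we have $S_j=S^-$, whereas $S_j=S^-+\varepsilon|P_\Delta|^2$ at $t_{i+1}$. At that time, we compare $K_{i+1}$ with $\Gamma=K_i+\sqrt\varepsilon\,G$. By Lemma~\ref{lem:gauss},
\[
\mathbb{E}F\big(S_j,|Z-\sqrt\varepsilon\,GP_\Delta|^2\big)
\le F\big(S^-+\varepsilon|P_\Delta|^2,|Z|^2+\varepsilon|P_\Delta|^2\big)
\le F(S^-,|Z|^2)+\varepsilon|P_\Delta|^2.
\]
We integrate over $\Theta$ and use \eqref{eq:flow} and $\mathbb{E}|\Gamma|^2=|K_i|^2+\varepsilon\,\mathbb{E}|G|^2$. As $\nu_0\varepsilon\le1$, this yields
\begin{equation}\label{eq:step}
V_{i+1}\le e^{-\nu_0\varepsilon}E_i+|K_i|^2+\varepsilon C_0\le V_i-\tfrac12\nu_0\varepsilon E_i+\varepsilon C_0.
\end{equation}
If $V_i\le M-1$, then $V_{i+1}\le M$ because $\varepsilon C_0\le1$. Otherwise, \eqref{eq:reset} gives $E_i\ge(1+M)^{-b}$, and \eqref{eq:step} gives $V_{i+1}\le V_i$ by the definition of $\nu_0$. This proves \eqref{eq:V}.

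\textit{Part II (Separation):}
By \eqref{eq:V} and \eqref{eq:flow}, we have $|K(t)|^2\le M$ and $E(t,K(t))\le M$ for all $t\ge0$. In particular, $Q_\Delta(t,\cdot)-K(t)P_\Delta(t,\cdot)$ is Lipschitz, uniformly in $t,w,j$. The function $\sqrt{S_j(t,\cdot)}$ is uniformly bounded. It is also uniformly Lipschitz, since $\nu>2L$ and
\[
\Big|\sqrt{S_j(t,\theta)}-\sqrt{S_j(t,\theta')}\Big|^2\le C\varepsilon\sum_{t_i\le t}e^{-(\nu-2L)(t-t_i)}|\theta-\theta'|^2.
\]
Lemma~\ref{lem:energy} and \eqref{eq:CS} now give
\begin{equation}\label{eq:keyj}
|(P_\Delta,Q_\Delta)(t,\theta)|\ge c\,S_j(t,\theta)^{(4n+5)/2}
\end{equation}
for all $t\ge0$ and $\theta\in\Theta$, with $c$ independent of $w$ and $j$.

\textit{Part III (A causal limit):}
Denote the gain from Part I by $K^j$. A convergent subsequence could depend on the whole input and thereby destroy causality. We therefore fix one free ultrafilter on $\mathbb{N}$ for all inputs. Let $K$ be the weak-$*$ limit of $K^j$ in $L^\infty(\R)$ along this ultrafilter. It exists by the Banach--Alaoglu theorem and satisfies $|K|^2\le M$.

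If two pairs $(w,R)$ agree a.e.\ before time $t$, then so do their gains $K^j$ for every $j$, and hence their limits. For fixed $(t,x)$, the formula for $Q$ in \eqref{eq:PQ} integrates the gain against an $L^1$ function that does not depend on $j$. Thus $Q(t,x)$ converges along the ultrafilter to its value for the gain $K$. Finally, $S_j(t,\theta)\to S(t,\theta)$, because $s\mapsto P_\Delta(s,\phi_{s,t}(\theta))$ is bounded and Lipschitz. Passing to the limit in \eqref{eq:keyj} gives \eqref{eq:key}.
\end{proof}

\end{document}
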